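# The Interpolation Memory of the Fractional Trust Region Model

Claude

*Autonomous unpublished manuscript*

The fractional trust region model has a symmetric matrix and three horizontal vectors. We ask at how many previous points it can match function values and gradients exactly. Let the points approach a nondegenerate minimizer of a $C^3$ function at scale $h\to0$, with an affinely independent limiting shape. For almost every shape, four previous points can be interpolated with a positive definite matrix and horizontal vectors of length $O(h^{-1/2})$. For almost every shape and third derivative, this length is necessary already for two points, and five points cannot be interpolated with vectors of length $o(h^{-1})$. We also show that a model with $\nu$ horizontal vectors interpolates an open set of data along $k$ independent steps if and only if $k\le2\nu-1$.

## 1. Introduction

Our setting is the problem

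$$\min_{x\in R^n} f(x)\quad\text{s.t.}\quad A^Tx=\bar b,\tag{1}$$

with $A\in R^{n\times m}$ of rank $m$. Null space coordinates turn (1) into an unconstrained problem in $d=n-m$ variables. From now on $f$ denotes the reduced function on $R^d$.

Zhu, Ni, Zhang, and Yang [1] treat (1) with the fractional model introduced in [2]. At the current point $x_0$, it is

$$\psi(s)=\theta(s)\,g^Ts+\tfrac12\theta(s)^2s^TBs,\qquad \theta(s)=\frac{1+c^Ts}{(1-a^Ts)(1-b^Ts)},\tag{2}$$

where $g=\nabla f(x_0)$ and $B$ is symmetric. The poles are kept outside the trust region of radius $\Delta$ by requiring

$$\max\{\|a\|,\|b\|,\|c\|\}\,\Delta\le\epsilon_1<\tfrac13.\tag{3}$$

The horizontal vectors $a,b,c$ are meant to carry information from earlier iterations, but [1] fits them to only one earlier point. We ask for which $k$ one can have

$$\psi(s_i)=f(x_i)-f(x_0),\qquad \nabla\psi(s_i)=\nabla f(x_i),\qquad i=1,\dots,k,\tag{4}$$

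where the steps $s_i=x_i-x_0$ are linearly independent.

For quadratic models there is a classical obstruction: a symmetric matrix cannot in general satisfy two secant equations (see Schnabel [3]). Symmetric multisecant methods therefore modify the equations or impose them in a least squares sense (see [3, 4]). Davidon's conic model, the case $b=c=0$, can match a value and a gradient at one previous point, but further points require consistency relations among the data (see [5], and [6, 7] for related conic methods). The tensor models of Schnabel and Chow [8] interpolate several points by adding cubic and quartic terms. In contrast, the Newton point of (2) still comes from one linear system and one scalar quadratic equation [1]. We know of no earlier analysis of (4) for the fractional model with $k\ge2$.

Let the points approach a nondegenerate minimizer at scale $h$, as in Definition 1 below, and let $d\ge5$. For almost every limiting shape and third derivative, the answer is as follows.

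| Allowed length of $a,b,c$ | Largest possible $k$ |
|---|---|
| $O(1)$, or any $o(h^{-1/2})$ | 1 |
| $O(h^{-1/2})$, or any $o(h^{-1})$ | 4 |

The interpolants have $B\succ0$. If $\Delta=O(h)$, they eventually satisfy (3) for every $\epsilon_1>0$.

Section 2 reduces (4) to equations on the edges of a simplex. Section 3 solves them for $k\le4$, and Section 4 proves that this is sharp. Section 5 treats any number of horizontal vectors.

## 2. The Reduced Interpolation Problem

We assume that $f$ is $C^3$ near $x_*$, with $\nabla f(x_*)=0$ and $G=\nabla^2f(x_*)\succ0$. A *model with $\nu$ vectors* is (2) with

$$\theta(s)=\prod_{r=1}^{\nu}(1+z_r^Ts)^{\sigma_r},\tag{5}$$

where the signs $\sigma_r=\pm1$ are fixed. *Fractional model* always means the three-vector case (2).

**Definition 1.** The points *shrink with shape* $(\gamma,H)$ if $x_i=x_*+h(y_i+o(1))$ as $h\to0$, where $y_0,\dots,y_k$ are affinely independent and

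$$W=[y_1-y_0,\dots,y_k-y_0],\qquad\gamma=W^TGy_0,\qquad H=W^TGW\succ0.$$

"Almost every shape" refers to Lebesgue measure in $(\gamma,H)$.

Put $S=[s_1,\dots,s_k]$ and $F_h(\xi)=h^{-2}(f(x_0+S\xi)-f(x_0))$ for $\xi\in R^k$. The nodes become $e_0=0$ and the unit vectors $e_1,\dots,e_k$. In $C^1$ on bounded sets,

$$F_h(\xi)=\gamma_h^T\xi+\tfrac12\xi^TH_h\xi+hT(\xi)+o(h),\tag{6}$$

where

$$\gamma_h=h^{-2}S^Tg\to\gamma,\qquad H_h=h^{-2}S^T\nabla^2f(x_0)S\to H,\qquad T(\xi)=\tfrac16\nabla^3f(x_*)[W\xi]^3.$$

If $\psi$ satisfies (4), then $h^{-2}\psi(S\xi)$ matches the values and gradients of $F_h$ at the nodes. It is a model on $R^k$ with parameters $\gamma_h$, $\hat B=h^{-2}S^TBS$, and $\hat z_r=S^Tz_r$. We call such models *reduced*.

**Lemma 2.** *Every reduced interpolant with $\theta_i:=\theta(e_i)\ne0$ for all $i$ comes from a model satisfying (4). Suppose also that $\max_i\|x_i-x_*\|=O(h)$ and $\|\hat B-H_h\|+\max_i|\theta_i-1|\le\varrho\le1/2$. Then, with $\kappa=1+h\|S^+\|$, this model can be chosen so that*

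$$z_r=(S^+)^T\hat z_r,\qquad\|B-G\|=O(\kappa^2(\varrho+h)).\tag{7}$$

*Proof.* Let the columns of $Z$ be an orthonormal basis of $(\operatorname{range}S)^\perp$. Define $z_r$ by (7), and define the symmetric matrix $B$ by

$$S^TBS=h^2\hat B,\qquad Z^TBs_i=\theta_i^{-2}Z^T(\nabla f(x_i)-\theta_ig),\qquad Z^TBZ=Z^T\nabla^2f(x_0)Z.\tag{8}$$

Since $\nabla\theta\in\operatorname{range}S$, we have $Z^T\nabla\psi(s_i)=Z^T(\theta_ig+\theta_i^2Bs_i)=Z^T\nabla f(x_i)$. The other conditions in (4) are the reduced ones.

In the basis $[S/h,Z]$, the blocks of $B-\nabla^2f(x_0)$ are $O(\varrho)$, $O(\varrho+h)$, and $0$, because all the gradients are $O(h)$. The inverse of this basis matrix has norm at most $\kappa$, which gives (7). □

The last block in (8) has no effect on (4), so interpolation does not need the true Hessian.

For a function $F$ on $R^k$, write $g_i=\nabla F(e_i)$ and define

$$\begin{aligned}M_{ij}(F)&=\tfrac12\big((g_i-g_0)^Te_j+(g_j-g_0)^Te_i\big),&&1\le i,j\le k,\\ E_{ij}(F)&=(g_i+g_j)^T(e_j-e_i)-2\big(F(e_j)-F(e_i)\big),&&0\le i,j\le k.\end{aligned}\tag{9}$$

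The matrix $M$ is symmetric. The array $E$ is skew, so it has one entry for each edge $ij$ of the simplex. We have

$$\begin{aligned}E_{0i}&=M_{ii}+2g_0^Te_i-2(F(e_i)-F(0)),\\ E_{0i}+E_{ij}+E_{j0}&=(g_i-g_0)^Te_j-(g_j-g_0)^Te_i.\end{aligned}$$

Thus, once $F(0)$ and $g_0$ are fixed, $(M,E)$ are coordinates for the remaining nodal values and gradients. The reduced problem is

$$M(\psi)=M(F_h),\qquad E(\psi)=E(F_h).\tag{10}$$

A quadratic with Hessian $B$ has $M=B$ and $E=0$. Hence (6) gives

$$M(F_h)=H_h+O(h),\qquad E(F_h)=hE(T)+o(h),\qquad E_{ij}(T)=T(e_j-e_i).\tag{11}$$

The linear map $\nabla^3f(x_*)\mapsto E(T)$ is onto, as the monomials $\xi_i^3$ and $\xi_i^2\xi_j$ ($i<j$) show.

For a vector $v$ indexed by the nodes, let $[v]_{ij}=v_j-v_i$. Products and quotients of such arrays are taken entrywise. To a pair $(\gamma,H)$ we attach

$$Q(\xi)=\gamma^T\xi+\xi^TH\xi,\qquad Q_i=Q(e_i),\qquad D_{ij}=(e_j-e_i)^TH(e_j-e_i).$$

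Here $Q_0=0$. The numbers $Q_1,\dots,Q_k$ and $D_{ij}$ ($i<j$) are linear coordinates on the space of shapes. For a positive nodal vector $\beta$, put

$$w_{ij}(\beta)=[\beta]_{ij}[Q/\beta]_{ij}=Q_i+Q_j-Q_i\frac{\beta_j}{\beta_i}-Q_j\frac{\beta_i}{\beta_j}.\tag{12}$$

**Lemma 3.** *Let $\phi=\lambda/\beta$, where $\lambda$ and $\beta$ are affine and $\beta$ is positive at the nodes. Then $E(\phi Q)=(D-w(\beta))[\phi]$.*

*Proof.* Parametrize the edge from $e_i$ to $e_j$ by $[0,1]$. The endpoint derivatives of $Q$ are $[Q]_{ij}\mp D_{ij}$. Those of $\phi$ are $[\phi]_{ij}\beta_j/\beta_i$ and $[\phi]_{ij}\beta_i/\beta_j$. Substitute these in (9) and use $(\phi_i+\phi_j)[Q]_{ij}-2[\phi Q]_{ij}=-(Q_i+Q_j)[\phi]_{ij}$. □

For a reduced fractional model with positive factors at the nodes, we drop the hats and introduce coordinates $\tau,u,v$ by

$$1-a_i=e^{v_i-\tau_i},\qquad1-b_i=e^{u_i-\tau_i},\qquad1+c_i=e^{u_i+v_i-\tau_i},\tag{13}$$

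with $\tau_0=u_0=v_0=0$. In these coordinates the edge equations factor exactly.

**Lemma 4.** *For the fractional model with parameters $(\gamma,B,\tau,u,v)$,*

$$E_{ij}(\psi)=X_{ij}[\tau]_{ij}-Y_{ij}[u]_{ij}[v]_{ij},\tag{14}$$

*where $X_{ij}$ and $Y_{ij}$ are entire functions of the parameters. At $\tau=u=v=0$ and $B=H$, we have $X=D$ and $Y=[Q]$. Moreover, on bounded sets of parameters,*

$$\|M(\psi)-B\|+\|a+b+c\|=O(\|\tau\|+\|u\|\|v\|).\tag{15}$$

*Proof.* By (13), $M(\psi)$ and $E(\psi)$ are entire. Suppose that $[\tau]_{ij}=[u]_{ij}=0$. Then $1-b^T\xi$ and $(1+c^T\xi)/(1-a^T\xi)$ are constant on the edge $ij$. So $\psi$ is quadratic there, and $E_{ij}=0$. The same holds with $v$ in place of $u$.

Expand $E_{ij}$ in linear coordinates that include $[\tau]_{ij}$, $[u]_{ij}$, and $[v]_{ij}$. Every monomial is then divisible by $[\tau]_{ij}$ or by $[u]_{ij}[v]_{ij}$, which proves (14). Similarly, $M(\psi)-B$ and $a+b+c$ vanish when $\tau=u=0$ and when $\tau=v=0$. This proves (15).

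At $\tau=v=0$ we have $a=0$ and $1-b^T\xi=1+c^T\xi=:\beta(\xi)$, with $\beta_i=e^{u_i}$. For $B=H$, a variation $(\delta\tau,\delta v)$ gives

$$\delta\psi=\Big(\delta a^T\xi+\frac{(\delta b+\delta c)^T\xi}{\beta(\xi)}\Big)Q(\xi).$$

The two terms in parentheses have nodal values $\delta\tau-\delta v$ and $\delta v$. Lemma 3 yields $\delta E=D[\delta\tau]-w(e^u)[\delta v]$. Since $w(e^u)=[Q][u]+O(\|u\|^2)$, comparison with (14) gives the stated values of $X$ and $Y$. □

## 3. Interpolation of Four Previous Points

The leading part of (14) is

$$\Gamma(\tau,u,v)=D[\tau]-[Q][u][v].\tag{16}$$

Only differences occur, so nodal vectors may be taken modulo constants. The derivative of $\Gamma$ at the origin has rank $k$, as for the conic model. We look for another zero of $\Gamma$ at which the derivative is onto.

**Definition 5.** Suppose that $Q_j\ne Q_i$ for all $j\ne i$. Put $\ell_i=0$ and $\ell_j=D_{ij}/(Q_j-Q_i)$. On the edges that avoid $i$, define

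$$L_i(\tau,v)=D[\tau]-[Q][\ell][v].$$

The index $i$ is a *pivot* if the linear map $L_i$ is onto. The set of shapes that have a pivot is denoted by $\Omega$. It is open and semialgebraic.

**Lemma 6.** *(i) If $k\le3$, every shape with distinct $Q_0,\dots,Q_k$ is in $\Omega$. (ii) If $k=4$, almost every shape is in $\Omega$.*

*Proof.* Put $\mu_{jl}=[Q]_{jl}[\ell]_{jl}/D_{jl}$. After division by $D_{jl}$, the rows of $L_i$ are $[\tau]_{jl}-\mu_{jl}[v]_{jl}$.

(i) For $k\le2$ there is at most one row, and it is nonzero. For $k=3$, choose $i$ so that $Q_i$ is neither the largest nor the smallest value. Then $\ell$ takes both signs on the opposite triangle. The variables $\tau$ produce all edge vectors with cyclic sum zero, so $L_i$ is onto unless the three $\mu_{jl}$ have a common value $\mu$.

Suppose that they do. On the direction plane of the triangle, consider the product of the two linear forms whose edge values are $[Q]$ and $[\ell]$. It agrees with $\mu\,\xi^TH\xi$ in three distinct directions, hence everywhere. Since $H\succ0$, this forces $\mu=0$. Then $\ell$ is constant on the triangle, a contradiction.

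(ii) Modulo constants, $L_i$ is a $6\times6$ matrix. Call the four remaining indices $1,2,3,4$ and set $\tau_1=v_1=0$. A kernel element has $\tau_j=\mu_{1j}v_j$ and

$$(\mu_{1j}-\mu_{jl})v_j=(\mu_{1l}-\mu_{jl})v_l,\qquad2\le j<l\le4.$$

Thus $L_i$ is nonsingular exactly when

$$(\mu_{12}-\mu_{23})(\mu_{13}-\mu_{34})(\mu_{14}-\mu_{24})\ne(\mu_{13}-\mu_{23})(\mu_{14}-\mu_{34})(\mu_{12}-\mu_{24}).\tag{17}$$

For almost every shape, the $Q_j$ are distinct and so are the $\ell_j$. The six $\mu_{jl}$ then vary independently with the six coordinates $D_{jl}$, on which $Q$ and $\ell$ do not depend. Hence (17) holds almost everywhere. □

Equality in (17) is the classical relation among the slopes of the six lines through four points in the plane (see [9]).

**Lemma 7.** *Every point of $\Omega$ has a neighborhood and a constant $C$ with the following property. If $(\gamma,H)$ is in this neighborhood and $\delta=\|M'-H\|+\|E'\|\le1/C$, then some reduced fractional model with gradient $\gamma$ at $0$ has $M(\psi)=M'$, $E(\psi)=E'$, and*

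$$\|a\|^2+\|b\|^2+\|c\|^2+\|a+b+c\|+\|B-H\|\le C\delta.\tag{18}$$

*Proof.* Let $(\gamma^0,H^0)$ have pivot $i$, and let $\chi$ be the indicator vector of $i$. Then

$$\Gamma(\chi,\ell,\chi)=[\chi](D-[Q][\ell])=0,$$

because the second factor vanishes on the edges at $i$ and the first vanishes on all others.

At this zero, the derivative in $u$ is $\delta u\mapsto-[Q][\chi][\delta u]$. Its range consists of all vectors supported on the edges at $i$. On the other edges, the derivative in $(\tau,v)$ is $L_i$. Hence the full derivative is onto.

Let $\psi_t$ have parameters $(\gamma,B,t^2\tau,tu,tv)$. By Lemma 4, the map

$$(B,\tau,u,v)\longmapsto\big(M(\psi_t),\,t^{-2}E(\psi_t)\big)$$

extends analytically to $t=0$. There it equals $(B,\Gamma)$, with $\Gamma$ formed from $(\gamma,B)$. For $t=0$ and $\gamma=\gamma^0$, it is therefore a submersion at $(H^0,\chi,\ell,\chi)$, with value $(H^0,0)$.

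By the implicit function theorem, there is $\eta>0$ such that the map attains $(M',E'')$ in a fixed bounded set whenever $|t|$, $\|\gamma-\gamma^0\|$, $\|M'-H^0\|$, and $\|E''\|$ are at most $\eta$. For $\delta>0$, take $t=(\delta/\eta)^{1/2}$ and $E''=t^{-2}E'$. Then (13) and (15) give (18). For $\delta=0$, use the quadratic model. □

**Theorem 8.** *Let the points shrink with a shape in $\Omega$. This includes every shape with $k\le3$ and distinct $Q_i$, and almost every shape with $k=4$. Then, for all small $h$, a fractional model satisfies (4) with*

$$B=G+O(h)\succ0,\qquad\|a\|+\|b\|+\|c\|=O(h^{-1/2}).\tag{19}$$

*Moreover, $\psi(s)=f(x_0+s)-f(x_0)+O(h^3)$ for $\|s\|=O(h)$.*

*Proof.* Apply Lemma 7 at $(\gamma_h,H_h)$ to the data (11), for which $\delta=O(h)$. By (18), $\theta_i=1+O(h)$. Lemma 2 gives (19) and $a+b+c=O(1)$. For $\|s\|=O(h)$ we therefore have $\log\theta(s)=(a+b+c)^Ts+O(h)=O(h)$. Since $g=O(h)$, Taylor's theorem gives the last assertion. □

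For $k=1$ and any shape, the implicit function theorem applies directly in $(B,a)$ with $b=c=0$, because $D_{01}>0$. It gives $\hat a=O(h)$, so a bounded horizontal vector suffices.

Under superlinear convergence the shapes degenerate. The next result allows slow degeneration. For $\omega\in\Omega$, put $K(\omega)=2+\|\omega\|+1/\operatorname{dist}(\omega,\Omega^c)$.

**Corollary 9.** *Let $h=\max_i\|x_i-x_*\|\to0$, with no limiting shape assumed. Suppose that $(\gamma_h,H_h)\in\Omega$ and $K(\gamma_h,H_h)\le h^{-o(1)}$. Then, for small $h$, a fractional model satisfies (4) with $\|B-G\|\le h^{1-o(1)}$ and horizontal vectors of length at most $h^{-1/2-o(1)}$.*

*Proof.* Let $C(\omega)$ be the infimum of the constants $C\ge1$ for which the conclusion of Lemma 7 holds at $\omega$. It is locally bounded, and it is semialgebraic by the Tarski–Seidenberg theorem. The sets $\{K\le r\}$ are compact, so $\sup_{K\le r}C$ is a finite semialgebraic function of $r$ for large $r$. Every such function has at most polynomial growth (see [10]). Hence $C(\gamma_h,H_h)\le h^{-o(1)}$.

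We still have $\delta=O(h)$. Singular matrices $H$ lie outside $\Omega$, so $\lambda_{\min}(H_h)\ge h^{o(1)}$ and $\kappa\le h^{-o(1)}$. Now apply Lemma 2. □

For example, let $k\le3$ and let $x_k,\dots,x_0$ be consecutive terms of a Q-superlinearly convergent sequence. Suppose that the ratio of the logarithms of successive errors tends to $1$ and that the vectors $s_i/\|s_i\|$ are uniformly independent. Then $Q_i=(1+o(1))(H_h)_{ii}$ and $Q_{i-1}=o(Q_i)$ for $i\ge1$. Both $\lambda_{\min}(H_h)$ and the gaps between the $Q_i$ are at least $h^{o(1)}$, so the corollary applies by Lemma 6(i).

## 4. Sharpness of the Interpolation Theorem

In this section the points shrink with a fixed shape, and $B$ may be any symmetric matrix. For an interpolating model, let $\zeta=\max_r\|\hat z_r\|$. The reduced model is linear in $(\gamma_h,\hat B)$, so $M(\psi)=\hat B+O(\zeta(1+\|\hat B\|))$ for small $\zeta$. By (10) and (11),

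$$\zeta\to0\quad\Longrightarrow\quad\hat B\to H.\tag{20}$$

**Theorem 10.** *Let $k\ge2$ and suppose that*

$$\Lambda=\frac{E_{01}(T)}{D_{01}}+\frac{E_{12}(T)}{D_{12}}+\frac{E_{20}(T)}{D_{20}}\ne0,$$

*which excludes one hyperplane of third derivatives. For each $\nu$ there is $\epsilon>0$ such that, for small $h$, every model with $\nu$ vectors satisfying (4) has $\max_r\|z_r\|\ge\epsilon h^{-1/2}$.*

*Proof.* Otherwise $\zeta=o(h^{1/2})$ along a sequence. Put $\alpha=\sum_r\sigma_r\hat z_r$ and $\alpha_0=0$. By (20) and Lemma 3 with $\beta\equiv1$,

$$E(\psi)=\hat D[\alpha]+O(\zeta^2),$$

where $\hat D\to D$ is formed from $\hat B$. Divide by $\hat D$ and add over the edges $01$, $12$, and $20$. The terms $[\alpha]$ cancel, and (11) gives $h\Lambda+o(h)=o(h)$, a contradiction. □

In particular, bounded horizontal vectors, as assumed in the convergence proof of [1], generically interpolate only one previous point.

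For five points we need to know all zeros of $\Gamma$. Norms of nodal vectors refer to the normalization $\tau_0=u_0=v_0=0$.

**Lemma 11.** *For almost every shape with $k=5$, the following statements hold.*

*(i) Each $L_i$ is injective modulo constants, so its range has dimension $8$ in $R^{10}$.*

*(ii) If $\Gamma(\tau,u,v)=0$ and $\|\tau\|+\|u\|\|v\|>0$, then $u$ or $v$ is, modulo constants, a nonzero multiple of the vector $\ell$ attached to some index $i$.*

*Proof.* (i) By the argument of Lemma 6(ii), a kernel element is constant on any four of the five indices other than $i$.

(ii) Fix distinct $Q_j$, and let $\tau$ have $r$ level sets. Within a level set, $[u][v]=0$ on every edge. Points of the plane that pairwise share a coordinate lie on one horizontal or vertical line. Hence $u$ or $v$ is constant on each level set. The hypothesis therefore excludes $r=1$.

On the edges between different level sets,

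$$D_{jl}=[Q]_{jl}[u]_{jl}[v]_{jl}/[\tau]_{jl}.\tag{21}$$

In particular, $u,v\ne0$. Fix the partition and the choice of $u$ or $v$ on each part. The normalized triples then lie in a linear space of dimension $r+(6+r)-3=2r+3$. Formula (21) is invariant under the two scalings $(\tau,u,v)\mapsto(\lambda\lambda'\tau,\lambda u,\lambda'v)$. So its left sides range over a set of dimension at most $2r+1$.

Apart from the partition $5+1$, the number of edges between level sets is at least $8,9,12,14,15$ for $r=2,3,4,5,6$, respectively. Each of these exceeds $2r+1$. Thus only the partition $5+1$ occurs for almost every $D$.

In that case $\tau$ and, say, $v$ are constant away from one index $i$. By (21), $[u]_{ij}$ is a fixed nonzero multiple of $\ell_j$. □

**Theorem 12.** *Let $k=5$. For almost every shape and almost every value of $\nabla^3f(x_*)$, there is $\epsilon>0$ such that, for small $h$, every fractional model satisfying (4) has*

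$$\max\{\|a\|,\|b\|,\|c\|\}\ge\epsilon/h.$$

*Proof.* Take a shape as in Lemma 11. Let $\mathcal N\subset R^{15}$ consist of the image of $\Gamma$ and, for each $i$, the vectors whose restriction to the edges avoiding $i$ lies in the range of $L_i$. The image of $\Gamma$ is already attained on the $14$-dimensional manifold $\|u\|=1$. The other six sets are proper subspaces. So $\mathcal N$ is a null set, and we may assume that $E(T)\notin\mathcal N$.

If the assertion fails, then $\zeta\to0$ along a sequence of interpolants. By (11), (14), and (20),

$$h(E(T)+o(1))=X[\tau]-Y[u][v],\qquad X\to D,\quad Y\to[Q].$$

Put $\rho=\|\tau\|+\|u\|\|v\|>0$. Keeping the numbers $X,Y$ fixed, divide by $\rho$ and rescale $u$ against $v$. This gives

$$\frac h\rho(E(T)+o(1))=X[\tau']-Y[u'][v'],\qquad\|u'\|=\|v'\|,\quad\|\tau'\|+\|u'\|^2=1,\tag{22}$$

where we take $u'=v'=0$ if $u$ or $v$ is zero. Since $E(T)\ne0$, the ratio $h/\rho$ is bounded. Pass to a subsequence on which $h/\rho\to\lambda$ and $(\tau',u',v')$ converges.

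If $\lambda>0$, then $E(T)$ lies in the image of $\Gamma$, which is a cone. This is excluded.

If $\lambda=0$, the limit is a zero of the kind described in Lemma 11(ii). After exchanging $u'$ and $v'$ if necessary, $[u']\to c_0[\ell]$ for some index $i$ and some $c_0\ne0$. On the edges avoiding $i$, (22) becomes

$$E(T)+o(1)=L^{(h)}\big(\rho\tau'/h,\ c_0\rho v'/h\big),$$

where the linear maps $L^{(h)}$ converge to $L_i$. By injectivity of $L_i$, the arguments, restricted to the five indices other than $i$, are bounded modulo constants. A further limit puts the restriction of $E(T)$ in the range of $L_i$. This is also excluded. □

**Remark 13.** For $k=4$, distinctness of the $Q_i$ does not suffice in Theorem 8. Take $\gamma=0$ and $H_{jl}=Q_{\min(j,l)}$ with $0<Q_1<\dots<Q_4$, so that successive steps are conjugate. Then $D_{jl}=[Q]_{jl}$ for $j<l$.

Quadratic forms correspond bijectively to their values on the edges $e_l-e_j$. The form with values $\Gamma_{jl}/D_{jl}$ ($j<l$) has, in the basis $e_j-e_{j-1}$, a matrix that is diagonal plus rank at most two. An irreducible tridiagonal $4\times4$ matrix is not of this kind, so $\Gamma$ is not onto.

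On the other hand, (19) gives $u,v=O(h^{1/2})$, and then (14) gives $\tau=O(h)$. Dividing (14) by $h$ and passing to a limit puts $E(T)$ in the image of $\Gamma$. Hence (19) is impossible for some $f$ at this shape.

## 5. Models with More Horizontal Vectors

We first prove a rank lemma. Testing a system of weighted incidence matrices by specializing the weights is a standard device of rigidity theory (see [11]). Here the weights must have the form (12).

**Lemma 14.** *Split $2\nu$ indices into pairs $(i_r,j_r)$. Suppose that $Q_{i_r}\ne0$ and that the ratios $Q_{j_r}/Q_{i_r}$ are distinct. Let $C$ be any symmetric array. Then, for almost all positive $\beta^1,\dots,\beta^\nu$, the edge equations*

$$\sum_{r=1}^\nu(C-w(\beta^r))[\phi^r]=0\tag{23}$$

*force every $\phi^r$ to be constant.*

*Proof.* Modulo constants, (23) is a square system of order $\nu(2\nu-1)$. Its determinant is rational in the $\beta^r$, so one nonsingular choice suffices.

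Let $\beta^r$ equal $t$ at $i_r$, $1/t$ at $j_r$, and $1$ elsewhere. As $t\to0$, the coefficient $C-w(\beta^r)$ equals, up to $O(1)$,

$$Q_{i_r}/t^2\ \text{ on } i_rj_r,\qquad Q_{i_r}/t\ \text{ on } i_rl,\qquad Q_l/t\ \text{ on } j_rl\qquad(l\ne i_r,j_r).$$

It is $O(1)$ on all other edges. Multiply the equations of the edges $i_rj_r$ by $t^2$ and the other equations by $t$, and let $t\to0$.

In the limit system, $\phi^r_{i_r}=\phi^r_{j_r}$. Normalize this common value to $0$. For $r\ne q$, the four edges between the two pairs give

$$\phi^r_{i_q}=\phi^q_{j_r},\qquad\phi^r_{j_q}=\phi^q_{i_r},\qquad Q_{i_r}\phi^r_{i_q}=Q_{i_q}\phi^q_{i_r},\qquad Q_{j_q}\phi^r_{j_q}=Q_{j_r}\phi^q_{j_r}.$$

Since $Q_{i_r}Q_{j_q}\ne Q_{j_r}Q_{i_q}$, all four unknowns vanish. The limit system is nonsingular, and hence so is (23) for small $t$. □

**Theorem 15.** *Fix independent steps $s_1,\dots,s_k$ and the signs in (5). Regard $g$ and the right sides of (4) as free data.*

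*(i) If $k\ge2\nu$, the data interpolated by models with $\nu$ vectors form a null set.*

*(ii) Let $k\le2\nu-1$ and $\epsilon>0$. Every neighborhood of the data of a strictly convex quadratic contains a nonempty open set of data that are interpolated with $B\succ0$ and $\max_r\|z_r\|\le\epsilon$.*

*Proof.* Use the reduction of Section 2 with $h=1$. The reduced data are a surjective linear image of the full data. Consider the rational map $(\gamma,B,z)\mapsto(\gamma,M(\psi),E(\psi))$ on reduced models. The dimension of its source minus that of its target is $\nu k-k(k+1)/2$. This is negative when $k\ge2\nu$, which proves (i).

Let $k=2\nu-1$. Take $\gamma=0$ and factors $\beta^r=1+z_r^T\xi$ that are positive at the nodes. A variation of $(B,z)$ gives

$$\delta\psi=\theta^2\Big(\tfrac12\xi^T\delta B\,\xi+\sum_r\phi^rQ\Big),\qquad\phi^r=\frac{\sigma_r\,\delta z_r^T\xi}{\beta^r},\qquad Q=\xi^TB\xi.$$

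If the nodal values and gradients of $\delta\psi$ vanish, so do those of the expression in parentheses. Lemma 3 then gives (23) with $C=D$.

Take $j_1=0$ and generic $Q_i=B_{ii}$. Since $w$ depends only on ratios, the normalization $\beta^r_0=1$ is harmless. For generic $z$, Lemma 14 and $\phi^r_0=0$ give $\delta z=0$, and then $\delta B=0$. So the map is a submersion at some point. Restriction to a face of the simplex gives the same conclusion for smaller $k$.

Being rational, the map is a submersion on a dense open set. In particular, it is one at points arbitrarily near the parameters of the given quadratic. Small neighborhoods of these points have open images. Lift these models by (7) and (8), taking the last block from the quadratic. By continuity, $B\succ0$ and $\|z_r\|\le\epsilon$ for all nearby full data over these images. □

Thus the fractional model interpolates five previous points for an open set of data. It interpolates six only for a null set, however large $a,b,c$ may be.

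Finally, we extend Theorem 8 to the scalings

$$\theta(s)=\frac1{1-a^Ts}\prod_{r=1}^p\frac{1+c_r^Ts}{1-b_r^Ts}.\tag{24}$$

**Theorem 16.** *Let $k\le3p+1$. For almost every shape the following holds. If the points shrink with this shape and $\epsilon>0$, then for all small $h$ a model with scaling (24) satisfies (4), with $B=G+O(h)$ and all horizontal vectors of length at most $\epsilon/h$.*

*Proof.* By setting surplus vectors to zero, we may assume that $p\le k$. We may also assume that the $Q_i$ are distinct. Put $J=\{0,p+1,\dots,k\}$, so that $|J|\le2p+2$, and define

$$\Gamma_p(\tau,\phi,\beta)=D[\tau]-\sum_{r=1}^pw(\beta^r)[\phi^r].$$

For $1\le r\le p$ and small $t$, define $\beta^r(t)$ near $(1,\dots,1)$ by

$$\beta^r_r=1,\qquad w_{rj}(\beta^r)=tD_{rj}\quad(j\ne r).$$

This is possible because $\partial w_{rj}/\partial\beta_j=Q_j-Q_r\ne0$ at $(1,\dots,1)$. Let $\chi^r$ be the indicator vector of $r$. Then $\Gamma_p$ vanishes at $\phi^r=\chi^r$, $\tau=t\sum_r\chi^r$, $\beta=\beta(t)$.

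At this zero, the derivative in $\beta^r$ produces all vectors supported on the edges at $r$. The full derivative is therefore onto if

$$(\delta\tau,\delta\phi)\longmapsto D[\delta\tau]-\sum_rw(\beta^r(t))[\delta\phi^r]\tag{25}$$

is onto the edges within $J$.

Let $P$ be the sum of squares of the minors of (25) that use all rows. It is a rational function of the entries of $D,Q,\beta$ indexed by $J$, with $Q_0=0$. It is not identically zero. To see this, add dummy indices if $|J|<2p+2$, substitute $D=-w(\beta^{p+1})$, and use Lemma 14 with $C=0$ and $j_1=0$.

For fixed small $t\ne0$, the entries $\beta^r_j(t)$ with $j\in J$ vary independently with the coordinates $D_{rj}$. Hence, on a small ball of shapes times an interval about $t=0$, $P$ becomes a nonzero analytic function of the shape and $t$. One of its Taylor coefficients in $t$ is then nonzero almost everywhere on that ball. So, for almost every shape, (25) is onto for all small $t\ne0$.

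Fix such a $t$. Scale each $\beta^r$ to have $\beta^r_0=1$, and extend it to an affine function. Let $\lambda^r$ be the linear function with nodal values $\beta^r\phi^r$, and put $\alpha=\tau-\sum_r\phi^r$. The scaling

$$\theta=(1-\eta\,\alpha^T\xi)^{-1}\prod_r\big(1+\eta\,\lambda^r/\beta^r\big)$$

has the form (24). By Lemma 3, $(M(\psi),\eta^{-1}E(\psi))$ extends analytically to $\eta=0$, where it equals $(B,\Gamma_p)$.

As in Lemma 7, the implicit function theorem solves (10) with $\eta$ equal to a large constant times $h$ and with $\beta$ as close to $\beta(t)$ as we wish. Then $\theta_i=1+O(h)$ and $\hat B=H_h+O(h)$, and the reduced horizontal vectors are $O(|t|)+o(1)$. Choose $t$ small in terms of $\epsilon$ and apply Lemma 2. □

Theorem 16 is sharp for the conic model ($p=0$) by Theorem 15, and for the fractional model ($p=1$) by Theorem 12. For $p\ge2$ we do not know the best value between $3p+1$ and the upper bound $4p+1$ of Theorem 15. Theorem 12 also leaves open which five-point data can be interpolated under (3) with a prescribed $\epsilon_1$. Our results concern the existence and size of interpolants. Whether the longer memory speeds up a trust region algorithm remains to be tested.
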